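# Seeds Are Not Resets: Reinforcement Learning under Coverability with Only a Realizable Value Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning needs only polynomially many samples when the environment is coverable, the function class contains the optimal action-value function, and the simulator can be reset to visited states. Whether the resets are necessary has been an open question. We show that they are, even for a learner that may replay a random seed as often as it likes. For horizon $H$, $A$ actions and coverability $C$ with $(AH)^{10}\le C\le A^H$, the worst-case number of episodes needed for constant accuracy is $\exp(\Theta(\sqrt{H\log A\log C}))$, up to a factor polylogarithmic in the size of the class. This holds with or without seed access. The lower bound uses many decoy value functions, driven by exogenous noise, whose Bellman errors cancel exactly on all but a tiny fraction of histories. The matching algorithm repeatedly switches among the most optimistic candidates at its current state. Under the stronger condition of pushforward coverability, a variant of this algorithm has polynomial sample complexity without resets or seeds.

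**Keywords:** reinforcement learning, function approximation, coverability, common random numbers, sample complexity

## 1. Introduction

Reinforcement learning (RL) in large state spaces relies on a class of functions to approximate values, and a basic task for theory is to determine what must be assumed about this class. The analogue of the usual assumption in supervised learning is *realizability*: the class contains the optimal action-value function $Q^*$. This alone is insufficient, because exploration can take exponentially many episodes (Krishnamurthy et al., 2016; Weisz et al., 2021). *Coverability*, introduced by Xie et al. (2023), is a condition on the environment that addresses this obstacle. It asks that a single distribution, unknown to the learner, dominate the occupancy measures of all policies up to a factor $C$.

Positive results under coverability are of two kinds. Those of the first kind strengthen the representation. Xie et al. (2023) require the class to be closed under the Bellman operator, and Amortila et al. (2024) require a second class that contains density ratios. Those of the second kind strengthen the access to the environment. Mhammedi et al. (2024) show that realizability and coverability suffice if the learner can return to any visited state and draw a fresh transition from it. This line of work leaves open whether the two assumptions suffice for a learner that simply runs episodes.

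A familiar form of access lies between these two. Many simulators cannot save and restore their state, but they accept a random seed. By repeating a seed and a sequence of actions, the learner can return to any state it has seen and try another action there. One might expect this to serve as well as a reset.

We settle both questions and determine the order of the exponent in the resulting sample complexity. We prove three results.

- **A superpolynomial lower bound.** Realizability and coverability do not suffice, even with seeds (Theorem 6). With two actions and $C=(2H)^{10}$, constant accuracy can require $\exp(\Omega(\sqrt{H\log H}))$ episodes, while polynomially many samples suffice with resets. On our instances no algorithm does substantially better than testing the candidate functions one at a time.
- **A matching upper bound.** We give an online algorithm whose sample complexity has the same exponent $\sqrt{H\log A\log C}$, up to a constant factor (Theorem 9 and Corollary 10). To our knowledge, the only earlier bounds under these assumptions were the trivial ones, which scale with the size of the class or with $A^H$.
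- **A polynomial bound under pushforward coverability.** If the transition kernels themselves are dominated by one distribution, then realizability suffices for polynomial online learning (Theorem 12).

### Related Literature

The closest work is Mhammedi et al. (2024). Besides the result quoted above, they give an oracle-efficient algorithm under pushforward coverability. It uses resets, and it needs only the optimal state-value function to be realizable. Theorem 12 removes the resets, but it assumes that $Q^*$ is realizable and is not computationally efficient. Bellman completeness can also be avoided under other structure, such as low Bellman rank (Jiang et al., 2017) or ellipticity of a diffusion (Mou, 2026). Our algorithm takes from Jiang et al. (2017) the principle of eliminating optimistic candidates by importance-weighted average Bellman errors.

The offline counterpart of our question is well understood. Xie and Jiang (2021) show that realizability suffices under a pushforward coverage condition, and Foster et al. (2022) show that it does not suffice under ordinary concentrability. Jia et al. (2024) prove related hardness results for policy evaluation from trajectories. These lower bounds concern data that the learner does not choose. We borrow from them the device of concealing part of the state by a random encoding.

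Online access is known to be weaker than simulator access for linear $Q^*$ with a gap (Wang et al., 2021; Li et al., 2021) and for agnostic policy learning (Jia et al., 2023; see also Krishnamurthy et al., 2025). The former instances have exponentially large coverability, and the latter setting provides no value class. Seeded simulators go back to the trajectory trees of Kearns et al. (1999) and to Ng and Jordan (2000). Sharma (2026) is a recent study of their use for variance reduction.

Our construction uses two further known ideas. One is that exogenous noise, in the sense of Efroni et al. (2022), does not increase coverability (Xie et al., 2023). The other is that an alternating geometric weight gives an unbiased test of whether a count was zero before thinning, as in unseen-species estimation and population recovery (Good and Toulmin, 1956; Moitra and Saks, 2013).

Section 2 defines the access models and the assumptions. Section 3 constructs the hard environments, Section 4 presents the algorithm, and Section 5 states the bounds. Section 6 discusses what remains open. All proofs are in the appendix.

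## 2. Problem Description and Preliminaries

We consider an episodic Markov decision process (MDP) with horizon $H$, a set of $A\ge2$ actions, and disjoint countable state spaces $\mathcal X_1,\dots,\mathcal X_H$. The initial law, the transition kernels $P_h$ and the reward function are unknown. Rewards are nonnegative and sum to at most $1$ along every trajectory.

A policy $\pi$ may be randomized and history-dependent. We write $J(\pi)$ for its expected total reward, $J^*$ for the optimum, and $d_h^\pi$ for the law of $(x_h,a_h)$. A policy is $\epsilon$-optimal if $J(\pi)\ge J^*-\epsilon$. We write $[k]=\{1,\dots,k\}$.

We compare three ways of obtaining data.

**Condition 1 (Online access).** *The learner runs episodes from the initial law, chooses actions adaptively, and observes states and rewards. Each episode uses fresh randomness.*

**Condition 2 (Seeded simulator).** *There are independent random variables $\xi_0,\dots,\xi_{H-1}$ and maps $\Phi_h$ such that $\Phi_0(\xi_0)$ has the initial law and $\Phi_h(x,a,\xi_h)\sim P_h(\cdot\mid x,a)$. The simulator holds i.i.d. copies $\xi^{(1)},\xi^{(2)},\dots$ of $\xi=(\xi_h)_h$. In each episode the learner names an index $i$, new or old, and interacts with the system*
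$$x_1=\Phi_0(\xi^{(i)}_0),\qquad x_{h+1}=\Phi_h(x_h,a_h,\xi_h^{(i)}).$$
*It observes states and rewards, but neither $\xi^{(i)}$ nor the maps.*

**Condition 3 (Reset simulator).** *In addition to online access, the learner may return to any visited state and draw a new, independent transition from it.*

A learner with a seeded simulator obtains online access by never repeating an index. We therefore prove the lower bound under Condition 2 and the upper bounds under Condition 1.

### 2.1 Realizability and Coverability

The learner is given a class $\mathcal F$ of $N\ge2$ functions from state-action pairs to $[0,1]$. For $f\in\mathcal F$, let $V^f(x)=\max_af(x,a)$ and let $\pi^f$ be a fixed deterministic greedy policy. We set $V^f(x_{H+1})=0$.

**Assumption 1 (Realizability).** $Q^*\in\mathcal F$.

**Assumption 2 (Coverability).** *There are distributions $\mu_h$ such that $d_h^\pi(x,a)\le C\mu_h(x,a)$ for all $h,x,a$ and $\pi$.*

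Equivalently, $\sum_{x,a}\sup_\pi d^\pi_h(x,a)\le C$ for every $h$. In particular $C\ge A$. The next assumption is stronger, since it implies Assumption 2 with $C=AC_{\rm push}$.

**Assumption 3 (Pushforward coverability).** *There are distributions $\mu_{h+1}$ on $\mathcal X_{h+1}$ such that $P_h(x'\mid x,a)\le C_{\rm push}\,\mu_{h+1}(x')$ for all $h,x,a,x'$.*

### 2.2 Can a Seed Replace a Reset?

Mhammedi et al. (2024) prove that under Assumptions 1 and 2 and Condition 3, an $\epsilon$-optimal policy can be found with probability $1-\delta$ from $\mathrm{poly}(C,H,1/\epsilon,\log(N/\delta))$ samples. We use this result only for comparison. Their algorithm estimates squared Bellman errors by drawing several independent successors of one state-action pair.

A seeded simulator lets the learner try every action at a state, but a repeated action returns the same successor. If states never recur across seeds, the natural statistics are averages of Bellman errors over different states, in which positive and negative errors can cancel. The next section arranges such a cancellation for all the wrong candidates at once, in an environment that is still coverable.

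## 3. A Coverable Environment with Many Decoys

Fix integers $\ell,n\ge1$, put $m=A^\ell$, and suppose that
$$m\ge16n^4,\qquad H\ge4\ell n^2,\qquad N\le m^{n/2}.\tag{3.1}$$
We first describe an environment with $m^2$ actions, which we call *doors*. At the end of Section 3.2 each door is spelled as a word in the $A$ original actions.

An episode has $n$ *rounds*, each consisting of $n$ *moves* and one *review*, followed by a final step. We index these steps by $t$. Define $(v_t^+,v_t^-)$ backwards, starting from $(1,0)$ at the final step. With $\kappa_t=(v_{t+1}^+-v_{t+1}^-)/m$, set
$$(v_t^+,v_t^-)=\begin{cases}(v_{t+1}^+,\ v_{t+1}^-+\kappa_t)&\text{at a move,}\\ (v_{t+1}^+-\kappa_t,\ v_{t+1}^-)&\text{at a review.}\end{cases}\tag{3.2}$$
Each backward step multiplies $v^+-v^-$ by $1-1/m$, so $0\le\kappa_t\le1/m$. Hence
$$0\le v_t^-\le\frac{n^2}m,\qquad \frac{15}{16}\le1-\frac nm\le v_t^+\le1,\qquad q_t:=\frac{v_{t+1}^-}{v_{t+1}^+}\le\frac{2n^2}m.\tag{3.3}$$

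### 3.1 A Single Decoy

A decoy has a *status*, which is on, off or out, and a *counter* $c$. It starts on, with $c=0$. At every step it receives a fresh *password*, which is a uniformly random door. The status is visible and the counter is not. The password is visible only while the status is on. Define
$$\rho(c)=\frac1m+\Big(1-\frac1m\Big)\Big(-\frac1m\Big)^c.$$
A decoy that is out stays out. Otherwise it obeys two rules.

- **(D1)** At a move with door $a$, draw a *pardon* $e\sim\mathrm{Bernoulli}(1/(m+1))$ and add it to $c$. The new status is on if $a$ is the password or $e=1$, and off otherwise.
- **(D2)** At a review the door is ignored. With probability $\rho(c)$ the status is *redrawn*: it becomes on with probability $q_t$ and out otherwise. If it is not redrawn, it is unchanged. The counter returns to $0$.

**Lemma 1.** *We have $\rho(0)=1$ and $0\le\rho(c)\le1$ for all integers $c\ge0$. Suppose that $e\in\{0,1\}$ satisfies $\mathbb P(e=0)=1/(m+1)$ and is independent of a random integer $c\ge0$. Then $\mathbb E\rho(c+e)=1/m$.*

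The counter does not depend on the doors, and in most rounds it stays at $0$. The decoy therefore goes out quickly under every policy.

To an observer, however, it seems that the decoy could be saved. An off decoy turns on with probability $1/m$, either by a pardon or because the door happened to be its password. Given that it turns on, the probability that there was no pardon is $1/(m+1)$. By Lemma 1, a decoy that has turned from off to on during a round is therefore redrawn with conditional probability only $1/m$. So decoys that are on appear to pass reviews almost always. The exception is a decoy that stays on for a whole round, and one episode can arrange this for very few decoys.

### 3.2 The Markov Decision Process

The environment contains $N$ independent *candidates*. All are decoys except one, $j^*$, which really can be saved. It carries a list of *tokens* from $[M]\times[m]$, initially empty, where the integer $M$ is chosen in Section 3.3. It follows the rules of a decoy with two changes.

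- **(T1)** At a move at which $j^*$ is off, it turns on with probability $1/m$, whatever the door and the password. Its counter is unchanged. If it turns on, a uniformly random token is appended to the list.
- **(T2)** At a review, the probability of a redraw is $1/m$ if $j^*$ is on or the list is nonempty, and $\rho(c)$ otherwise. The list is then emptied.

The final step pays reward $1$ if $j^*$ is on. All other rewards are $0$. The contents of the tokens do not affect the transition probabilities; only the seeded simulator uses them.

The *visible part* of a state consists of $t$, all statuses, and the passwords of the candidates that are on. The *hidden part* consists of a stored password for every candidate, all counters, and the list. For a candidate that is on, the rules use the visible copy of the password. Counters and the list stop growing at size $n$, a limit that is never exceeded from the initial law.

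Identify the finite set of hidden parts with a cyclic group $\mathbb Z_S$. Given a map $\phi:[M]\to\mathbb Z_S$, a state is a triple
$$x=\big(\text{visible part},\ \nu,\ \text{hidden part}+\phi(\nu)\big),$$
where the *nonce* $\nu\in[M]$ is drawn uniformly and afresh at each step. We call the third entry the *ciphertext*. Given $\phi$, the triple determines the hidden part, so each pair $(j^*,\phi)$ defines a fully observed MDP.

The function class is $\mathcal F=\{f_1,\dots,f_N\}$, where
$$f_j(x,a)=\begin{cases}0&\text{if $j$ is out,}\\ v_t^-&\text{if $j$ is off,}\\ v_{t+1}^-+\dfrac{v_{t+1}^+-v_{t+1}^-}{m+1}&\text{if $j$ is on, $t$ is a move, and $a$ is not its password,}\\ v_t^+&\text{otherwise.}\end{cases}\tag{3.4}$$
These functions read only the visible part, so the class does not depend on $(j^*,\phi)$.

To return to $A$ actions, spell each door as a word of $2\ell$ letters. During a move the state is $x$ together with the prefix typed so far, and the last letter triggers the transition. The value of $f_j$ at a prefix and a letter is the maximum of (3.4) over the doors that extend them. A review and the final step each take one action. This uses $n(2\ell n+1)+1\le H$ steps, and any remaining steps are spent in a zero-reward absorbing state.

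**Proposition 2.** *For every $(j^*,\phi)$, we have $Q^*=f_{j^*}$ at all states, and $J^*\ge15/16$. Every suboptimal action is suboptimal by at least $1/2$.*

**Proposition 3.** *For every $(j^*,\phi)$, Assumption 2 holds with $C=m^5$.*

The second bound does not depend on $N$. Once the exogenous noise is fixed, the states of all the decoys are determined by the most recent door.

### 3.3 The Seeded Simulator

With replay the learner sees several branches at once, so we must specify their joint law. The initial seed draws the first passwords and nonce. The seed of each later step contains an independent block of randomness for every state $x$. In the version with $A$ actions, the block for a move is read when the last letter is typed.

At a move, the block of $x$ supplies the following variables.

1. For each decoy that is not out, and for $j^*$ if it is on, it supplies a bit $E\sim\mathrm{Bernoulli}(1/(m+1))$ and a set $O$ of $m$ doors, uniform among the sets that contain the password. Door $a$ receives the pardon $E$ if it is the password, and $\mathbf 1\{a\in O\}$ otherwise. The new status is thus on exactly when $a\in O$.
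2. If $j^*$ is off, it supplies a uniform ordered tuple $(O(1),\dots,O(m))$ of distinct doors and a uniform *name* $\sigma\in[M]$. Door $O(i)$ turns $j^*$ on and appends the token $(\sigma,i)$. Other doors leave it off.
3. For each door, it supplies new passwords and a nonce for the successor.

At a review, the block supplies two uniform variables per candidate for the redraw, together with new passwords and a nonce. All actions lead to the same successor.

The seed of a review also contains a table that is shared by all states. For each list position $p\in[n]$ and name $\sigma\in[M]$, the table holds an independent pair $(I,E)$, where $I$ is uniform on $[m]$ and $E\sim\mathrm{Bernoulli}(1/(m+1))$ is independent of $I$. The *worth* of a token $(\sigma,i)$ in position $p$ is $E$ if $i=I$, and $1$ otherwise. Unless it is out, candidate $j^*$ is redrawn with probability
$$\begin{cases}1/m&\text{if it is on and the list is empty,}\\ \rho(c+\text{total worth of the tokens})&\text{otherwise.}\end{cases}\tag{3.5}$$

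In effect, $j^*$ decides only at the review which of its recoveries were pardons. A decoy has already decided, and has recorded the decision in its hidden counter. Resets can tell these apart, whereas replay cannot.

**Lemma 4.** *This simulator satisfies Condition 2 for the MDP $(j^*,\phi)$.*

A seed determines a state at each node of the tree $\mathcal T$ of door sequences, in which a node has $m^2$ children at a move and one child at a review. We take $M=16N^2|\mathcal T|^2$.

The *reference forest* consists of $N$ copies of $\mathcal T$. At each node, each candidate receives independently a uniform ordered tuple $O$ of $m$ distinct doors, a pair $(I,E)$ as above, and two uniform variables. Its password is $O(I)$. All $N$ candidates behave as decoys, using these variables as in item 1 and (D2). Each node shows its visible part, an independent uniform nonce, and an independent uniform ciphertext. All rewards are $0$.

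A root-to-leaf path *exposes* $j$ if, in the reference forest, either $j$ is on after each of the $n$ moves of some round, or $j$ is not out at the final step.

**Proposition 5.** *Let $j^*$ and $\phi$ be independent and uniformly random. The trees generated by $N$ seeds can be coupled with the reference forest so that:*

*(a) $j^*$ is independent of the reference forest;*

*(b) outside an event of probability at most $1/16$, the two forests show the same states and rewards on every path that does not expose $j^*$.*

## 4. The Switching and Elimination Algorithm

Importance weighting can test all candidates on the same data, but testing $s$ consecutive steps costs a factor exponential in $s$. We therefore split the horizon into $B=\lceil H/s\rceil$ blocks of length at most $s$, with starting times $1=h_1<\dots<h_B$ and $h_{B+1}=H+1$. A candidate is followed for one block at a time.

### 4.1 Switching Policies

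Let $\mathcal G\subseteq\mathcal F$ have $g$ elements. A *switching policy* $\pi$ on $\mathcal G$ is given by sub-probability kernels $p_b(\cdot\mid x)$ on $\mathcal G$, with $p_1\equiv1/g$. At time $h_b$ it draws $F_b\sim p_b(\cdot\mid x_{h_b})$ and follows $\pi^{F_b}$ through block $b$. With any leftover probability it sets $F_b=\varnothing$, where $V^\varnothing=0$ and $\pi^\varnothing$ plays a fixed action.

The policy has *width* $K$ if $p_b(f\mid x)\le K/g$ for all $b,f,x$. Its *switching loss* is
$$\Delta(\pi)=\sum_{b=1}^{B-1}\mathbb E^\pi\big[V^{F_b}(x_{h_{b+1}})-V^{F_{b+1}}(x_{h_{b+1}})\big].$$

Let $R_b$ be the reward collected in block $b$, and define
$$D_b(f)=V^f(x_{h_b})-R_b-V^f(x_{h_{b+1}}),\qquad Z_b(f)=\frac{g\,p_b(f\mid x_{h_b})}{K}\,D_b(f)\in[-2,1].$$
Let $\mathcal E_b(f)$ be the mean of $Z_b(f)$ when $\pi$ is followed before time $h_b$ and $\pi^f$ from then on. If block $b$ is played with uniform actions instead, then
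$$A^{h_{b+1}-h_b}\ \mathbf 1\{a_h=\pi^f(x_h)\text{ throughout block }b\}\ Z_b(f)\tag{4.1}$$
is an unbiased estimator of $\mathcal E_b(f)$. The same episode serves for every $f$.

### 4.2 Elimination

For $\epsilon,\delta\in(0,1/2]$ and a width $K\ge1$, set
$$\alpha=\frac{\epsilon}{12BK},\qquad R=\Big\lceil\Big(\frac4\epsilon+1\Big)\Big(1+\frac{\log N}\alpha\Big)\Big\rceil+1,\qquad n_1=\Big\lceil\frac{5A^{2s}}{\alpha^2}\log\frac{6NBR}\delta\Big\rceil.$$

> **Algorithm 1: Switch and Eliminate**
>
> 1. Observe $n_0=\lceil32\epsilon^{-2}\log(6N/\delta)\rceil$ initial states. Let $\hat v(f)$ be the average of $V^f$ over them, and put $f$ in bin $\lfloor4\hat v(f)/\epsilon\rfloor$.
> 2. Let $\mathcal G$ be the highest nonempty bin and $g=|\mathcal G|$. If all bins are empty, return any policy.
> 3. Build a switching policy $\pi$ of width $K$ on $\mathcal G$ by one of the rules in Section 4.3.
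> 4. For each block $b$, average (4.1) over $n_1$ fresh episodes to obtain $\hat{\mathcal E}_b(f)$ for all $f\in\mathcal G$.
> 5. Delete every $f\in\mathcal G$ with $\max_b\hat{\mathcal E}_b(f)>\alpha$. If fewer than $\alpha g$ functions were deleted, return $\pi$. Otherwise go to step 2.

### 4.3 Two Selection Rules

**The shrinking rule.** Put $\eta=\epsilon/(4HC)$ and $k_b=\lceil\eta^{b-1}g\rceil$. Let $p_b(\cdot\mid x)$ be uniform on the $k_b$ members of $\mathcal G$ with the largest values $V^f(x)$, breaking ties by a fixed order. This rule uses no data and has width $K=\eta^{1-B}$.

**The priced rule.** Put $s=1$, $K=8HC_{\rm push}/\epsilon$ and $k=\lceil g/K\rceil$. Given prices $u\in[0,1]^{\mathcal G}$, call $V^f(x)-u(f)$ the *score* of $f$ at $x$. Let $p^u(f\mid x)=1/k$ if the score of $f$ is positive and among the $k$ largest, again with ties broken by a fixed order. Otherwise let $p^u(f\mid x)=0$.

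Suppose that $p_1,\dots,p_h$ have been built. Use them to draw
$$L=\big\lceil(24HK/\epsilon)^2\log(12NHR/\delta)\big\rceil$$
independent copies $x^1,\dots,x^L$ of $x_{h+1}$. Starting from $u_1=0$, compute
$$\gamma_i(f)=g\,p^{u_i}(f\mid x^i)-1,\qquad u_{i+1}(f)=\operatorname{clip}_{[0,1]}\Big(u_i(f)+\frac{\gamma_i(f)}{K\sqrt L}\Big).\tag{4.2}$$
Then set $p_{h+1}=L^{-1}\sum_{i=1}^Lp^{u_i}$. The update raises the price of a candidate that is selected more often than its share. This rule has width $K$ and uses at most $HL$ episodes.

## 5. Sample Complexity Analysis

Throughout this section, $\Psi=\sqrt{H\log A\log C}$.

### 5.1 The Lower Bound

**Theorem 6.** *Suppose that $(AH)^{10}\le C\le A^H$ and $2\le N\le e^{\Psi/26}$. There are a class $\mathcal F$ of size $N$ and a finite family of MDPs with seeded simulators, all satisfying Assumptions 1 and 2 and $J^*\ge15/16$, with the following property. For every algorithm that runs at most*
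$$T\le\frac{N}{48H\log_2A}-1$$
*episodes under Condition 2 and returns a policy $\hat\pi$, some member of the family has $\mathbb EJ(\hat\pi)\le1/8$.*

Evaluating each greedy policy separately takes $O(N\log N)$ episodes at constant accuracy. Within the stated range of $N$, coverability and seeds therefore cannot improve on enumeration by more than a factor polynomial in $H\log A$. With resets the dependence on $N$ is only polylogarithmic. By Proposition 2, the theorem remains true if every suboptimal action is assumed to have a constant gap.

### 5.2 The Upper Bounds

The first result reduces learning to finding a switching policy with small width and small loss.

**Proposition 7.** *Let Assumption 1 and Condition 1 hold. Suppose that each call to the selection rule uses at most $n_2$ episodes, returns a policy of width $K$, and achieves $\Delta(\pi)\le\epsilon/4$ with conditional probability at least $1-\delta/(3R)$. Then Algorithm 1 uses at most $n_0+R(Bn_1+n_2)$ episodes, and returns an $\epsilon$-optimal policy with probability at least $1-\delta$.*

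Coverability prevents a candidate from steering to states at which it is exceptionally optimistic. In one block it can improve its rank by a factor of roughly $C$ at most, and the shrinking rule allows for this.

**Lemma 8.** *Under Assumption 2, the shrinking rule satisfies $\Delta(\pi)\le\epsilon/4$.*

Balancing the cost $A^{2s}$ of long blocks against the width $\eta^{1-B}$ of many blocks gives the general upper bound.

**Theorem 9.** *Let Assumptions 1 and 2 and Condition 1 hold, and put $\Lambda=\log(4HC/\epsilon)$. Run Algorithm 1 with the shrinking rule and $s=\min\{H,\lceil\sqrt{H\Lambda/\log A}\rceil\}$. It returns an $\epsilon$-optimal policy with probability at least $1-\delta$, using at most*
$$\exp\!\Big(O\big(\sqrt{H\Lambda\log A}+\Lambda\big)\Big)\log^2(N/\delta)$$
*episodes. The implicit constant is universal.*

**Corollary 10.** *Suppose that $(AH)^{10}\le C\le A^H$ and $\Psi\le\log N\le e^\Psi$. Under Assumptions 1 and 2, the minimax number of episodes needed to find a $1/2$-optimal policy with probability $2/3$ is $\exp(\Theta(\Psi))$ as $\Psi\to\infty$. This holds under both Condition 1 and Condition 2.*

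Under pushforward coverability, the next state is covered regardless of where a candidate was selected. It is then enough that no candidate be selected too often overall. The prices enforce this, and the width no longer grows from block to block.

**Lemma 11.** *Under Assumption 3, the priced rule satisfies $\Delta(\pi)\le\epsilon/4$ with probability at least $1-\delta/(3R)$.*

**Theorem 12.** *Let Assumptions 1 and 3 and Condition 1 hold. With the priced rule, Algorithm 1 returns an $\epsilon$-optimal policy with probability at least $1-\delta$, using*
$$\tilde O\big(A^2H^7C_{\rm push}^3\,\epsilon^{-7}\log^2(N/\delta)\big)$$
*episodes, where $\tilde O$ hides a factor logarithmic in $HC_{\rm push}/\epsilon$.*

## 6. Concluding Remarks

Under realizability and coverability, the useful feature of a reset is the independent second draw from the same state and action. Returning to a state and trying other actions, which a seed already permits, does not change the order of the exponent in the worst case.

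Several questions remain. Our lower bound needs coverability polynomial in $H$, and it does not settle the case of constant $C$. It concerns the worst seeded simulator, so seeds may still help when they are known to couple trajectories in a favorable way. It also does not cover exogenous block MDPs with a realizable decoder class, since our function class does not decode the hidden part of the state. Finally, Algorithm 1 enumerates $\mathcal F$, and we do not know whether Theorem 12 has an oracle-efficient version.

## Appendix A. Proofs of the Statements

### A.1 Proof of Lemma 1

Clearly $\rho(0)=1$. For $c\ge1$ we have $|\rho(c)-1/m|\le1/m$, so $\rho(c)\in[0,2/m]\subseteq[0,1]$. Moreover,
$$\mathbb E(-1/m)^e=\frac1{m+1}-\frac1m\cdot\frac m{m+1}=0.$$
By independence $\mathbb E(-1/m)^{c+e}=0$, which gives the last claim. ∎

### A.2 Proof of Proposition 2

We show by backward induction that $V^*$ equals $v_t^+$, $v_t^-$ or $0$ according as $j^*$ is on, off or out. This holds at the final step. A candidate that is out stays out, so only the other two statuses need attention.

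Consider a move. If $j^*$ is off, then by (T1) every door has value $v^-_{t+1}+\kappa_t=v_t^-$. If it is on, then its password has value $v_{t+1}^+=v_t^+$. Any other door keeps it on with probability $1/(m+1)$, which gives the third line of (3.4).

Consider a review. A redraw has value $q_tv_{t+1}^+=v_{t+1}^-$. If $j^*$ is off, its value is therefore $v^-_{t+1}=v_t^-$, whatever the probability of a redraw. If it is on, then by (T2) its value is
$$(1-1/m)v_{t+1}^++v_{t+1}^-/m=v_t^+.$$

These computations hold for every value of the hidden part, so $Q^*=f_{j^*}$. Typing a prefix is deterministic and unrewarded. Hence the maximum over extensions is the optimal action-value function in the version with $A$ actions. By (3.3), $J^*=v_1^+\ge15/16$, and every nonzero gap is at least
$$\frac m{m+1}\Big(1-\frac{n+n^2}m\Big)\ge\frac{16}{17}\cdot\frac78>\frac12.\qquad∎$$

### A.3 Proof of Proposition 3

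We realize the MDP by drawing some of its randomness in advance. Let $\omega$ consist of all passwords, all nonces, the pardons and redraw variables of all decoys, and $n$ independent tokens for each round. The tokens are appended in order as they are needed. The remaining randomness of $j^*$ is drawn during the episode. For every policy this gives the correct trajectory law, and the law of $\omega$ does not depend on the policy.

Fix $\omega$ and a step $h$. For each decoy, $\omega$ determines its counter, its redraws and their outcomes, and hence whether it is out. By (D1) and (D2), its status is determined by $\omega$ and the door of the most recent completed move. Therefore $(x_h,a_h)$ is determined by $\omega$ and the following data:

- the door of the most recent completed move, with at most $m^2$ values;
- the current prefix together with $a_h$, with at most $m^2$ values;
- the status, counter and list length of $j^*$, with at most $3(n+1)^2$ values.

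So under every policy, $(x_h,a_h)$ lies in a set $\Gamma_h(\omega)$ of size at most $3(n+1)^2m^4\le m^5$. It follows that
$$\sum_{x,a}\sup_\pi d_h^\pi(x,a)\le\sum_{x,a}\mathbb P\big((x,a)\in\Gamma_h(\omega)\big)=\mathbb E|\Gamma_h(\omega)|\le m^5.\qquad∎$$

### A.4 Proof of Lemma 4

Seeds of different steps are independent, and different candidates use independent variables. It remains to check the transition of each candidate for a fixed state and door.

In item 1, a door other than the password lies in $O$ with probability $(m-1)/(m^2-1)=1/(m+1)$. Thus the pardon is Bernoulli with this mean for every door, and (D1) holds.

In item 2, a fixed door appears in the tuple with probability $m/m^2=1/m$. Given that it appears, its index is uniform on $[m]$. This is (T1).

At a review with an empty list, (3.5) agrees with (T2). If the list is nonempty, its tokens occupy different positions and so have independent worths. Each worth is $0$ with probability $\frac1m\cdot\frac m{m+1}=\frac1{m+1}$. By Lemma 1, the average of (3.5) over the table is $1/m$, again as in (T2). ∎

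### A.5 Proof of Proposition 5

**Step 1: Attaching the randomness to nodes.** Define a *modified forest* by the rules of Section 3.3, with three changes.

- Each node has its own independent block, in place of the block of its state.
- Each node has its own independent uniform pad in $\mathbb Z_S$, in place of $\phi(\nu)$.
- Each node that issues a name has its own independent pair $(I,E)$. This pair replaces the table entry when tokens issued at that node are evaluated.

Generate the true and modified forests in breadth-first order. As long as the nonces are distinct, the states are distinct, so each block and each value of $\phi$ belongs to a single node. As long as the names are distinct, the table entries that are used correspond one-to-one to issuing nodes. This is because a token issued at a node occupies the same list position in every descendant that holds it.

The two forests can therefore be coupled to agree until two nonces or two names coincide. In the modified forest these are independent and uniform on $[M]$, and there are at most $N|\mathcal T|$ of each. A coincidence thus has probability at most $N^2|\mathcal T|^2/M=1/16$.

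In the modified forest, the nonces and ciphertexts are i.i.d. uniform and independent of $j^*$ and all visible parts. We take them equal to those of the reference forest.

**Step 2: Using the reference variables.** Draw the reference forest independently of $j^*$, and build the modified forest from its variables.

For a decoy, and for $j^*$ when it is on, a move requires a uniform password, a uniform $m$-set containing it, and an independent bit. The reference variables $O(I)$, $\{O(1),\dots,O(m)\}$ and $E$ have exactly this law.

When $j^*$ is off, a move requires a uniform ordered tuple and an independent pair $(I,E)$. We use the reference variables directly. The stored password of $j^*$ is then neither used nor visible, and we draw it separately.

At reviews we use the reference uniform variables, and the reference passwords are displayed whenever the status is on. This construction has the correct law, because the status at a node depends only on variables attached to its strict ancestors.

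**Step 3: Comparing a path.** The decoys agree in the two forests. Fix a path that does not expose $j^*$. We claim that at each node the statuses of $j^*$ agree, and that its reference counter equals its modified counter plus the total worth of its tokens. This holds at the root.

At a move from status on, both forests apply the same rule. At a move from status off, a door outside $O$ leaves both statuses off and adds nothing to either side. Door $O(i)$ turns both statuses on. It adds $E$ to the reference counter if $i=I$, and $1$ otherwise, which is the worth of the new token.

At a review, the claim and (3.5) give equal redraw probabilities unless $j^*$ is on with an empty list. In that case it has never turned from off to on during the round, so it was on after every move of the round. The path would then expose it. Hence the probabilities are equal and the claim is preserved.

Finally, $j^*$ is out at the end of the path, so the reward is $0$ in both forests. ∎

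### A.6 Proof of Theorem 6

**Parameters.** Take
$$\ell=\Big\lfloor\frac{\log C}{5\log A}\Big\rfloor,\qquad m=A^\ell,\qquad n=\Big\lfloor\sqrt{\frac H{4\ell}}\Big\rfloor.$$
The assumptions give $2\le\ell\le H/5$, so $n\ge1$ and $4\ell n^2\le H$. They also give $m^5\le C$ and $m\ge C^{1/5}/A\ge H^2\ge16n^4$. Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$,
$$\log m^{n/2}\ge\frac18\sqrt{H\ell}\,\log A\ge\frac{\Psi}{8\sqrt{10}}\ge\frac\Psi{26}.$$
Thus (3.1) holds. By Propositions 2 and 3 and Lemma 4, the MDPs $(j^*,\phi)$ and their simulators satisfy the stated assumptions.

**No path exposes many candidates.** Fix a path in the reference forest and a candidate. At each move, the chosen door lies in $O$ with probability $1/m$, independently across moves. The probability that the candidate is on after all the moves of some round is therefore at most $nm^{-n}\le m^{-n/2}$.

A round without pardons ends in a redraw, because $\rho(0)=1$. Given the past, the candidate thus avoids going out in a round with probability at most
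$$\frac n{m+1}+\frac{2n^2}m\le\frac{3n^2}m\le m^{-1/2},$$
by (3.3) and (3.1). It survives all $n$ rounds with probability at most $m^{-n/2}$. Altogether, the path exposes it with probability at most $2m^{-n/2}\le2/N$.

Candidates are independent in the reference forest. The number $Y$ exposed by a fixed path therefore satisfies $\mathbb E2^Y\le(1+2/N)^N\le e^2$. The forest has $Nm^{2n^2}\le A^{2H}$ paths. Let $Y_{\max}$ be the largest value of $Y$ among them. By Jensen's inequality and $H\ge4$,
$$\mathbb EY_{\max}\le\log_2\big(e^2A^{2H}\big)\le3H\log_2A.\tag{A.1}$$

**The learner.** Append to the algorithm one more episode, which runs $\hat\pi$ on a new seed. The expected reward of this episode is $\mathbb EJ(\hat\pi)$. At most $T+1\le N$ seeds are used, and we number them in order of first use. Extend the algorithm arbitrarily to transcripts that cannot occur in the family, keeping its episode budget.

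Draw $(j^*,\phi)$ uniformly. Run the algorithm on the two forests of Proposition 5 with the same internal randomness. In the reference run, the chosen paths expose at most $(T+1)Y_{\max}$ candidates, and the set of these candidates is independent of $j^*$.

Suppose that the coupling succeeds and $j^*$ is outside this set. Then, by induction over the observations, the two runs coincide, and the last episode earns $0$. By (A.1),
$$\mathbb EJ(\hat\pi)\le\frac1{16}+\frac{3(T+1)H\log_2A}N\le\frac18.$$
This is an average over $(j^*,\phi)$, so it holds for at least one member of the family. ∎

### A.7 Proof of Proposition 7

There are at most $4/\epsilon+1$ bins. Each pass that does not return multiplies the size of one bin by at most $1-\alpha$, so a bin is empty after $\lfloor\alpha^{-1}\log N\rfloor+1$ such passes. Hence there are at most $R$ passes, which gives the episode count.

Let $v(f)=\mathbb EV^f(x_1)$. The estimator (4.1) lies in $[-2A^s,A^s]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the following hold throughout the run:
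$$|\hat v(f)-v(f)|\le\epsilon/8,\qquad|\hat{\mathcal E}_b(f)-\mathcal E_b(f)|\le\alpha,\qquad\Delta(\pi)\le\epsilon/4.$$
We work on this event.

Under $\pi^{Q^*}$, the Bellman equations give $\mathbb E[D_b(Q^*)\mid x_{h_b}]=0$. Thus $\mathcal E_b(Q^*)=0$, and $Q^*$ is never deleted. Every $f$ in the highest nonempty bin therefore satisfies $\hat v(f)\ge\hat v(Q^*)-\epsilon/4$, and hence $v(f)\ge J^*-\epsilon/2$.

Let $\pi$ be the returned policy. Summing $D_b(F_b)$ over the blocks gives
$$J(\pi)=\frac1g\sum_{f\in\mathcal G}v(f)-\sum_{b=1}^B\mathbb E^\pi D_b(F_b)-\Delta(\pi).\tag{A.2}$$
In the last pass, fewer than $\alpha g$ functions were deleted, and these have $\mathcal E_b(f)\le1$. The others have $\mathcal E_b(f)\le2\alpha$. Since $D_b(\varnothing)\le0$,
$$\mathbb E^\pi D_b(F_b)\le\frac Kg\sum_{f\in\mathcal G}\mathcal E_b(f)\le3K\alpha=\frac\epsilon{4B}.$$
Substituting in (A.2) gives $J(\pi)\ge J^*-\epsilon$. ∎

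### A.8 Proof of Lemma 8

Fix $b<B$. Write $x'=x_{h_{b+1}}$, and let $\mu$ be the state marginal of $\mu_{h_{b+1}}$. Let $S(x)$ be the set of $f\in\mathcal G$ whose value at $x$ is strictly larger than the $k_{b+1}$-th largest value. Then
$$|S(x)|\le k_{b+1}-1<\eta^bg\le\eta k_b.$$
If $F_b\notin S(x')$, then $V^{F_b}(x')\le V^{F_{b+1}}(x')$. The $b$-th term of $\Delta(\pi)$ is therefore at most $\mathbb P(F_b\in S(x'))$.

For fixed $f$, following $\pi$ before time $h_b$ and $\pi^f$ afterwards is a policy, so Assumption 2 applies to it. Since $p_b(f\mid\cdot)\le1/k_b$, we obtain $\mathbb P(F_b=f,\ x'=x)\le C\mu(x)/k_b$. Consequently,
$$\mathbb P\big(F_b\in S(x')\big)\le\frac C{k_b}\sum_x\mu(x)|S(x)|\le C\eta=\frac\epsilon{4H}.$$
Summing over $b$ proves the lemma. ∎

### A.9 Proofs of Theorem 9 and Corollary 10

Correctness in Theorem 9 follows from Proposition 7 and Lemma 8. Since $\eta=e^{-\Lambda}$, we have $1/\alpha\le3e^{B\Lambda}$. The number of episodes is thus at most $A^{2s}e^{O(B\Lambda)}\log^2(N/\delta)$. The choice of $s$ gives
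$$s\log A\le\sqrt{H\Lambda\log A}+\log A,\qquad B\Lambda\le\sqrt{H\Lambda\log A}+\Lambda.$$
Also $\log A\le\Lambda$, because $C\ge A$. This proves the theorem.

In the setting of Corollary 10, take $\epsilon=1/2$ and $\delta=1/3$. Then $\Lambda\le2\log C\le2\Psi$ and $\log^2(3N)=e^{O(\Psi)}$, so Theorem 9 gives the upper bound.

For the lower bound, apply Theorem 6 with $\lfloor e^{\Psi/26}\rfloor$ functions, and pad the class with arbitrary fixed functions. An algorithm that is $1/2$-optimal with probability $2/3$ has $\mathbb EJ(\hat\pi)\ge\frac23\cdot\frac7{16}>\frac18$. Since $H\log_2A\le2\Psi^2$, it must use more than $\lfloor e^{\Psi/26}\rfloor/(96\Psi^2)-1$ episodes. ∎

### A.10 Proof of Lemma 11

Let $w_h(f)=\mathbb P(F_h=f)$, and define the excess mass
$$X_h=\sum_{f\in\mathcal G}\big(w_h(f)-1/g\big)_+.$$
Then $X_1=0$. Fix $h<H$, condition on $p_1,\dots,p_h$, and write $x'=x_{h+1}$. For prices $u$, set
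$$w^u(f)=\mathbb E\,p^u(f\mid x'),\qquad W^u=\mathbb E\sum_fp^u(f\mid x')V^f(x').$$

**Step 1: Fixed prices.** Let $\theta(x)=\sum_fp^u(f\mid x)\big(V^f(x)-u(f)\big)$. This is the average of the positive parts of the $k$ largest scores. It is therefore nonnegative and at least the $k$-th largest score.

Let $S(x)$ be the set of candidates whose score strictly exceeds the $k$-th largest, so that $|S(x)|<g/K$. Scores are at most $1$, and hence
$$\theta(x)\ge V^f(x)-u(f)-\mathbf 1\{f\in S(x)\}\qquad\text{for every }f\in\mathcal G.$$

Put $\bar w(f)=\min\{w_h(f),1/g\}$. By Assumption 3, the law of $x'$ given $F_h=f$ is at most $C_{\rm push}\,\mu_{h+1}$. Since $\theta\ge0$,
$$\mathbb E\theta(x')\ge\sum_f\bar w(f)\,\mathbb E[\theta(x')\mid F_h=f]\ge\mathbb EV^{F_h}(x')-X_h-\frac1g\sum_fu(f)-\frac{C_{\rm push}}K.$$
Rearranging, we obtain for every $u$ that
$$W^u-\frac1g\sum_fu(f)\big(g\,w^u(f)-1\big)\ge\mathbb EV^{F_h}(x')-X_h-\frac\epsilon{8H}.\tag{A.3}$$

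**Step 2: Learned prices.** For each $f$, the update (4.2) is projected online gradient ascent on $[0,1]$ (Zinkevich, 2003), with $\gamma_i(f)\in[-1,K-1]$. Expanding $(u_{i+1}(f)-z)^2$ and summing over $i$ gives $\sum_i(z-u_i(f))\gamma_i(f)\le K\sqrt L$ for $z\in\{0,1\}$. That is,
$$\sum_{i=1}^Lu_i(f)\gamma_i(f)\ge\Big(\sum_{i=1}^L\gamma_i(f)\Big)_+-K\sqrt L.$$

Given the earlier samples, $\gamma_i(f)$ has mean $g\,w^{u_i}(f)-1$. The terms of both sums have conditional range at most $K$. By the Azuma–Hoeffding inequality and the choice of $L$, with probability at least $1-\delta/(3RH)$, both sums are within $L\epsilon/(24H)$ of the sums of their conditional means, simultaneously for all $f$. Also $K/\sqrt L\le\epsilon/(24H)$ and $w_{h+1}=L^{-1}\sum_iw^{u_i}$. Therefore
$$\frac1L\sum_{i=1}^Lu_i(f)\big(g\,w^{u_i}(f)-1\big)\ge\big(g\,w_{h+1}(f)-1\big)_+-\frac\epsilon{8H}.\tag{A.4}$$

**Step 3: Telescoping.** Average (A.3) over $u_1,\dots,u_L$ and apply (A.4). Since $L^{-1}\sum_iW^{u_i}=\mathbb EV^{F_{h+1}}(x')$, this yields
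$$\mathbb E\big[V^{F_h}(x')-V^{F_{h+1}}(x')\big]\le X_h-X_{h+1}+\frac\epsilon{4H}.$$
By a union bound, this holds for all $h<H$ with probability at least $1-\delta/(3R)$. Summing gives $\Delta(\pi)\le X_1-X_H+\epsilon/4\le\epsilon/4$. ∎

### A.11 Proof of Theorem 12

Apply Proposition 7 and Lemma 11 with $B=H$, $n_2=HL$ and $1/\alpha=96H^2C_{\rm push}/\epsilon^2$. Both $n_1$ and $L$ are $\tilde O(A^2\alpha^{-2}\log(N/\delta))$, and $R=O(\epsilon^{-1}\alpha^{-1}\log N)$. The total is $\tilde O(A^2H\epsilon^{-1}\alpha^{-3}\log^2(N/\delta))$, which is the stated bound. ∎
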